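# Sharp High-Probability Analysis of Clipping Algorithms for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping is the standard tool for objectives whose curvature grows with the gradient. Zhang, Jin, Fang and Wang (2020) analyzed a general clipping framework for such $(L_0,L_1)$-smooth objectives, and the optimal complexity in expectation has since been determined. However, the cost of succeeding with probability $1-\delta$ has not. In this paper we determine it, up to constants and jointly in all problem parameters, both for bounded noise and for noise with a finite $p$-th moment, $1<p\le 2$. For bounded noise the original framework is optimal. For heavy-tailed noise the best earlier bound multiplies $\log(1/\delta)$ by the product of a statistical factor and a geometric factor. We replace this product by a sum and prove a matching lower bound for all randomized algorithms, with no logarithmic gap. It follows that bounded noise and bounded variance are equally hard at constant confidence, but not at high confidence.

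## 1 Introduction

We study the non-convex problem

$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)],$$

where a query at $x$ returns $\nabla f(x,\xi)$ for a fresh sample $\xi$. The aim is to bring the gradient norm down to $\varepsilon$ with few queries. To explain why clipping helps in this task, J. Zhang et al. [1] introduced the following class.

**Definition 1.1.** A twice differentiable $F$ is $(L_0,L_1)$-smooth if $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$ everywhere.

B. Zhang, Jin, Fang and Wang [2] treated gradient clipping, momentum clipping and their mixtures in one framework. For initial gap $\Delta$, noise bounded by $\sigma$ and small $\varepsilon$, their main theorem makes the average gradient norm $\mathcal O(\varepsilon)$ in expectation after $\mathcal O(\Delta L_0\sigma^2\varepsilon^{-4})$ steps. They asked for a lower bound under bounded noise, and for an extension to bounded variance. Recent work largely answers both questions in expectation [3, 4].

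A guarantee in expectation says little about rare failures, and these are costly here. The gradient can grow exponentially along a path, so a few misleading samples can undo all the progress of a run. How many queries are needed to succeed with probability $1-\delta$? Does the answer depend on whether the noise is bounded? Our contributions are as follows.

- For bounded noise, we show that the framework of [2] pays only an additive $\sigma^2\varepsilon^{-2}\log(1/\delta)$ for confidence, whatever the value of $L_1$.
- For noise with a finite $p$-th moment, we run the framework on averages of clipped samples. This improves the best known high-probability bound.
- We prove matching lower bounds in both settings. The heavy-tailed bound contains a new term, which separates bounded variance from bounded noise even when $L_1=0$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[v]_\rho=\min\{1,\rho/\|v\|\}\,v$ for clipping at level $\rho$. The constants in $\mathcal O,\Omega,\Theta$, and those called $c$ or $C$, depend at most on $p$.

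### 1.1 Related Work

**Clipping and high-probability bounds.** For $L_1=0$ and sub-Gaussian noise, Liu et al. [5] obtained an additive confidence term for SGD. We use their exponential supermartingale method. For heavy tails and $L_1=0$, see [6–9]. Clipping samples before averaging them appears in [6, 9], and the argument that keeps the iterates in a sublevel set appears in [7, 8]. For $(L_0,L_1)$-smooth objectives, the best high-probability bound we know is that of Chezhegov et al., which we quote from [3, Table 1]. Rudomanov et al. [10] treat the convex case, with a restriction on $\delta$ when the tails are heavy.

**Lower bounds for non-convex optimization.** The chain method is due to Carmon et al. [11] and Arjevani et al. [12]. The work closest to ours is that of Liang and Luo [3], who found the optimal complexity in expectation for $(L_0,L_1)$-smooth objectives under a moment assumption. Jin [4] proved the $\Omega(\Delta L_0\sigma^2\varepsilon^{-4})$ bound for bounded noise that was conjectured in [2].

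Our chain in Appendix D.2 adapts these ideas. Weakly biased signs come from [4] and from Peng et al. [13], radial blocks come from [13], and the product weights appear in [3]. The construction in Appendix D.4 is, to our knowledge, new.

## 2 Assumptions & Comparisons of Results

### 2.1 Assumptions

The first two assumptions are in force throughout.

**Assumption 2.1.** $F(x_0)-F^*\le\Delta$, where $F^*=\inf F$.

**Assumption 2.2.** $F$ is $(L_0,L_1)$-smooth, where $L_0,L_1\ge0$ are not both zero.

Stochastic gradients are unbiased and satisfy one of the following at every $x$.

**Assumption 2.3 (bounded noise).** $\|\nabla f(x,\xi)-\nabla F(x)\|\le\sigma$ almost surely. In this case we put $p=2$.

**Assumption 2.4 (heavy-tailed noise).** $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^p\le\sigma^p$ for a given $p\in(1,2]$.

As in [2], success is measured by the average gradient norm.

**Definition 2.5.** A finite list of points is *$\varepsilon$-stationary* if the average of $\|\nabla F\|$ over it is at most $\varepsilon$. The *complexity* is the least $T$ such that, in every dimension, some randomized algorithm always makes at most $T$ queries and, on every admissible instance, returns an $\varepsilon$-stationary list with probability at least $1-\delta$.

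A single point is a list, so our lower bounds also cover algorithms that return one point. Appendix C shows how to extract one point from a list.

We fix $\varepsilon>0$ and $0<\delta\le1/10$, and define

$$r=\frac{\varepsilon}{L_0+L_1\varepsilon},\qquad K=\frac{\Delta}{r\varepsilon}=\frac{\Delta L_0}{\varepsilon^2}+\frac{\Delta L_1}{\varepsilon},\qquad N=\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}},\qquad k=\log\frac1\delta,$$

$$G=\sqrt{L_0\Delta}+L_1\Delta,\qquad \Lambda=\log\Big(e+\frac G\sigma\Big),\qquad J=\log\Big(e+\frac{L_1G}{L_0+L_1\sigma}\Big).$$

Here $K$ is the noiseless complexity, $N$ is the cost of estimating one gradient, and $G$ is the scale of the largest gradient on the initial sublevel set. By enlarging $\Delta$ we may assume $K\ge1$. Then $1\le G/\varepsilon\le2K$. Also $1\le J\le\Lambda$.

### 2.2 Comparisons of Results

**Table 1.** Query complexities for fixed momentum, when $K$ and $\sigma/\varepsilon$ exceed a constant.

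| Result | Noise | Guarantee | Complexity |
|---|---|---|---|
| Clipping framework [2] | bounded | expectation | $\mathcal O(NK)$ |
| Jin [4], $L_1=0$ | bounded | expectation | $\Omega(NK)$ |
| Liang and Luo [3] | $p$-th moment | expectation | $\Theta(NK)$ |
| SGD [5], $L_1=0$ | sub-Gaussian | $1-\delta$ | $\mathcal O(NK+Nk)$ |
| Chezhegov et al. (see [3]) | $p$-th moment | $1-\delta$ | $\mathcal O\big(NK+N\frac G\varepsilon k\big)$ |
| **This paper** | bounded | $1-\delta$ | $\Theta(NK+Nk)$ |
| **This paper** | $p$-th moment | $1-\delta$ | $\Theta\big(NK+\big(N+\frac{G}{\varepsilon\Lambda J}\big)k\big)$ |

The term $NK$ was known, and our gain is in the coefficient of $k$. Under heavy tails this coefficient drops by a factor $\Omega(\min\{N,G/\varepsilon\})$. For example, if $L_1\varepsilon\ge L_0$, the earlier bound is of order $NK\log(1/\delta)$. Ours remains $\mathcal O(NK)$ down to $\delta=e^{-\min\{N,K\}}$.

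## 3 General Analysis of Clipping

Algorithm 1 is the framework of [2], with the gradient estimate left unspecified. The choices $\nu=0$, $\nu=1$ and $0<\nu<1$ give gradient, momentum and mixed clipping.

> **Algorithm 1: The clipping framework**
>
> **Input:** $x_0$, $m_0$, $\eta,\gamma>0$, $\beta\in[0,1)$, $\nu\in[0,1]$, $T$. Put $\rho=\gamma/\eta$.
>
> For $t=0,\dots,T-1$:
> 1. Form an estimate $g_t$ of $\nabla F(x_t)$ from fresh samples.
> 2. $m_{t+1}=\beta m_t+(1-\beta)g_t$.
> 3. $x_{t+1}=x_t-\eta\big(\nu[m_{t+1}]_\rho+(1-\nu)[g_t]_\rho\big)$.

### 3.1 Main Results

We begin with the algorithm and the assumptions of [2].

**Theorem 3.1 [Algorithm 1, bounded noise].** Let Assumption 2.3 hold with $\sigma\ge0$. Take $g_t=\nabla f(x_t,\xi_t)$, and let $m_0$ be an independent stochastic gradient at $x_0$. For any $\beta$ and $\nu$, choose

$$\rho=100(\sigma+\varepsilon),\qquad\gamma\le\frac r{200}\min\Big\{1-\beta,\frac\varepsilon{\sigma+\varepsilon}\Big\}.$$

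Then $\frac1T\sum_{t<T}\|\nabla F(x_t)\|\le\varepsilon$ with probability at least $1-\delta$, provided that

$$T\ge\frac{8\Delta}{\eta\varepsilon^2}+\frac{8\sigma^2}{\varepsilon^2}\log\frac1\delta .$$

The same bound holds in expectation once $T\ge8\Delta/(\eta\varepsilon^2)$.

With the largest allowed $\gamma$, the first term is $\mathcal O\big(K(1+\frac\sigma\varepsilon)(\frac1{1-\beta}+\frac\sigma\varepsilon)\big)$. Up to constants this recovers Theorems 3.1 and 3.2 of [2], without the conditions $\sigma\ge1$, $\varepsilon\le0.1$ and $m_0=\nabla F(x_0)$. The total is $\mathcal O(NK+Nk)$ whenever $1/(1-\beta)=\mathcal O(\sigma/\varepsilon)$. The step sizes do not depend on $\delta$.

For heavy-tailed noise we may assume $\sigma\ge\varepsilon$, by enlarging $\sigma$. We use the estimate

$$g_t=\frac1b\sum_{i=1}^b[\nabla f(x_t,\xi_{t,i})]_\tau,\qquad\tau=\Big(\frac{10^4\sigma^p}{\varepsilon}\Big)^{\frac1{p-1}},\qquad b=\Big\lceil\frac\tau\varepsilon\Big\rceil .\tag{1}$$

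Note that $\tau\ge10^4\sigma$ and $b=\Theta(N)$. For $M>0$, let

$$\mu(M)=\min\Big\{\frac1{2\varepsilon},\ \frac{b\log(e+M/\sigma)}{16M}\Big\}.$$

**Theorem 3.2 [Algorithm 1, heavy-tailed noise].** Let Assumption 2.4 hold with $\sigma\ge\varepsilon$. For any $\beta$ and $\nu$, run Algorithm 1 with the estimate (1), $m_0=0$, $\rho=\varepsilon$, and

$$\gamma=\min\Big\{\frac{(1-\beta)r}{200},\frac{\Delta\,\mu(56G)}{3k}\Big\},\qquad T=\Big\lceil\frac{8\Delta}{\gamma\varepsilon}\Big\rceil .$$

Then $\frac1T\sum_{t<T}\|\nabla F(x_t)\|\le\varepsilon$ with probability at least $1-\delta$. The number of queries is

$$bT=\mathcal O\Big(\frac{NK}{1-\beta}+Nk+\frac{Gk}{\varepsilon\Lambda}\Big).$$

For fixed $\beta$ this is optimal when $J=\mathcal O(1)$, for instance when $L_1^2\Delta=\mathcal O(L_0)$. In general one gains a further factor $J$ by occasionally checking that the gradient has not become large.

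**Theorem 3.3 [Clipping with checks].** Let Assumption 2.4 hold with $\sigma\ge\varepsilon$. The variant of gradient clipping in Appendix B.3 returns an $\varepsilon$-stationary list with probability at least $1-\delta$. On every run, its number of queries is

$$\mathcal O\Big(NK+Nk+\frac{Gk}{\varepsilon\Lambda J}\Big).$$

### 3.2 Proof Sketch

**Proof sketch of Theorem 3.1.** We evaluate $F$ along

$$z_t=x_t-\frac{\nu\beta\eta}{1-\beta}[m_t]_\rho ,\tag{2}$$

a clipped version of the auxiliary sequence used for heavy-ball methods [14]. When the gradient is small, $z_t$ takes exactly an SGD step. When it is large, $F(z_t)$ decreases for every value of the noise. So only steps with small gradients enter the martingale, and their variance is absorbed by the descent.

**Proof sketch of Theorems 3.2 and 3.3.** A wrong step at gradient norm $a$ raises $F$ by about $\gamma a$. For the estimate (1), such a step has probability $e^{-\Omega(\mu(M)a)}$ when $\varepsilon\lesssim a\le M$. Thus the increments of $F$ have a common exponential moment, and we pay for confidence once over the whole run. A stopping argument allows $M=56G$. The checks lower this to $M=G/J$.

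### 3.3 Lower Bounds and Discussions

**Theorem 3.4 [Exact complexity].** There is a constant $C_0$ such that, if $K\ge C_0$ and $\sigma\ge C_0\varepsilon$, the complexity is

$$\Theta(NK+Nk)\qquad\text{under Assumption 2.3,}$$

$$\Theta\Big(NK+Nk+\frac{Gk}{\varepsilon\Lambda J}\Big)\qquad\text{under Assumption 2.4.}$$

The cases $L_0=0$ and $L_1=0$ are included.

**The third term.** Consider a slope of order $-\varepsilon$, interrupted at intervals of order $\Delta/\varepsilon$ by a narrow ramp that restores the lost height. An oracle with finite variance can conceal the ramp from a query, with a probability that is polynomially small in the slope there. If the ramps are placed at random, few queries land on them, and with probability more than $\delta$ all of these are deceived. The factor $\Lambda$ is the cost of one deception, and $J$ comes from the width of the ramp. Bounded noise cannot conceal a slope much larger than $\sigma$.

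**Bounded noise versus bounded variance.** For constant $\delta$ the two models have the same complexity. Now take $\sigma=C_0\varepsilon$ and $k=K$. Bounded noise requires $\Theta(K)$ queries. Bounded variance requires $\Theta(K^{3/2}/\log K)$ if $L_1=0$, and $\Theta(K^2/\log^2K)$ if $L_0=0$.

## 4 Conclusion

We have determined the high-probability complexity of non-convex $(L_0,L_1)$-smooth optimization for bounded and heavy-tailed noise, and shown that clipping methods attain it.

Some questions remain. First, if one point must be returned, our upper bounds carry an extra power of $\log(e+k)$ on the term $Nk$, and we do not know whether it is needed. Second, our lower bounds do not cover $\sigma<C_0\varepsilon$, or oracles that also return function values. Third, our methods use the problem parameters, and it would be useful to attain the same bounds without them.

## Appendix A. Properties of $(L_0,L_1)$-smooth Functions

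The first lemma restates standard estimates (compare [2, Appendix A]) in terms of $r$. It holds for every $\varepsilon>0$ with the corresponding $r$.

**Lemma A.1.** Let $a=\|\nabla F(x)\|$ and $\Delta_x=F(x)-F^*$. Then:

(a) $\|\nabla F(y)-\nabla F(x)\|\le(e^{\|y-x\|/r}-1)(a+\varepsilon)$.

(b) If $\|y-x\|\le r$, then $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{a+\varepsilon}r\|y-x\|^2$.

(c) $r(a+\varepsilon)\le6\Delta_x+2r\varepsilon$. At $x=x_0$ this is at most $8\Delta$ when $K\ge1$.

(d) $a\le\sqrt{8L_0\Delta_x}+8L_1\Delta_x$.

*Proof.* We have $\|\nabla^2F\|\le(\|\nabla F\|+\varepsilon)/r$, so Gronwall's inequality along the segment gives (a). Integrating (a) and using $e^s-1\le2s$ on $[0,1]$ gives (b).

Parts (c) and (d) are trivial if $a=0$. Otherwise, a step of length $r/4$ against the gradient gives $\Delta_x\ge ar/4-(a+\varepsilon)r/16$, which implies (c). Taking $\varepsilon=a$ in this inequality gives $a^2\le8\Delta_x(L_0+L_1a)$, which implies (d). ∎

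**Lemma A.2.** $\|[v]_\rho-[w]_\rho\|\le2\min\{1,\rho/\|w\|\}\|v-w\|$.

*Proof.* Clipping is nonexpansive, so assume $\theta=\rho/\|w\|<1$. Then $[w]_\rho=\theta w$. Considering $\|v\|\ge\rho$ and $\|v\|<\rho$ separately, we get

$$\|[v]_\rho-\theta v\|=\big|\min\{\|v\|,\rho\}-\theta\|v\|\big|\le\theta\big|\|w\|-\|v\|\big|.$$

Now add $\|\theta v-\theta w\|$. ∎

## Appendix B. Proof of Theorems

Write $a_t=\|\nabla F(x_t)\|$ and $H=1/(1-\beta)$. Each step of Algorithm 1 has length at most $\gamma\le r/(200H)$. Hence

$$\sum_{j\ge0}(1-\beta)\beta^je^{(j+1)\gamma/r}=\frac{1-\beta}{e^{-\gamma/r}-\beta}\le\frac1{1-H\gamma/r}\le\frac{200}{199}.\tag{3}$$

We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

### B.1 Proof of Theorem 3.1

The vector $m_t$ is an average with weights $(1-\beta)\beta^j$, $j\ge0$. Its $j$-th term is $g_{t-1-j}$ for $j<t$ and $m_0$ otherwise, and was sampled within distance $(j+1)\gamma$ of $x_t$. Lemma A.1(a) and (3) give $\|m_t-\nabla F(x_t)\|\le\sigma+(a_t+\varepsilon)/199$. Therefore

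$$\|v-\nabla F(x_t)\|\le(\rho+a_t)/100\qquad\text{for }v\in\{m_t,g_t,m_{t+1}\}.\tag{4}$$

Since $1+\beta H=H$, the sequence (2) satisfies $z_{t+1}=z_t-\eta d_t$, where

$$d_t=(1-\nu)[g_t]_\rho+\nu[m_t]_\rho+\nu H\big([m_{t+1}]_\rho-[m_t]_\rho\big).$$

Let $w_t=\nabla F(z_t)$, which is determined before $g_t$ is drawn. As $\|z_t-x_t\|\le r/200$, we have $\|w_t-\nabla F(x_t)\|\le(a_t+\varepsilon)/100$. In both cases below $\eta\|d_t\|\le1.2\gamma\le r$, so Lemma A.1(b) gives

$$F(z_{t+1})-F(z_t)\le-\eta\langle w_t,d_t\rangle+1.01\,\frac{a_t+\varepsilon}r\,\eta^2\|d_t\|^2.\tag{5}$$

**Case 1: $a_t\le\rho/2$.** By (4) nothing is clipped, so $d_t=g_t$. Since $\|g_t\|\le0.51\rho$ and $\gamma\rho\le r\varepsilon/2$, the last term of (5) is at most $0.14\,\eta\varepsilon(a_t+\varepsilon)$. Put

$$Y_t=-\eta\langle w_t,g_t-\nabla F(x_t)\rangle-\tfrac\eta4\|w_t\|^2.$$

We have $\langle w_t,\nabla F(x_t)\rangle\ge a_t^2-0.01a_t(a_t+\varepsilon)$ and $\|w_t\|^2\le1.04a_t^2+0.02\varepsilon^2$. With $2a_t\varepsilon\le a_t^2+\varepsilon^2$, these give

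$$F(z_{t+1})-F(z_t)\le Y_t-\tfrac\eta2a_t^2+\tfrac\eta4\varepsilon^2.$$

**Case 2: $a_t>\rho/2$.** Put $Y_t=0$ and $\theta=\min\{1,\rho/a_t\}$. The errors in (4) are at most $0.03a_t$. By Lemma A.2, both $[g_t]_\rho$ and $[m_t]_\rho$ lie within $0.06\theta a_t$ of $\theta\nabla F(x_t)$, and

$$H\|[m_{t+1}]_\rho-[m_t]_\rho\|\le\frac{2\theta}{0.97}\|g_t-m_t\|\le0.13\,\theta a_t.$$

So $\|d_t-\theta\nabla F(x_t)\|\le0.2\theta a_t$. Since $\varepsilon\le a_t/50$, we obtain $\langle w_t,d_t\rangle\ge0.77\theta a_t^2$. Since $\eta\theta a_t\le\gamma$, the last term of (5) is at most $0.01\eta\theta a_t^2$. Thus $F(z_{t+1})-F(z_t)\le-\frac\eta2\theta a_t^2$.

Because $a\min\{a,\rho\}\ge2\varepsilon a-\varepsilon^2$, both cases give

$$F(z_{t+1})-F(z_t)\le Y_t-\eta\varepsilon\big(a_t-\tfrac34\varepsilon\big).$$

Lemma A.1(b,c) gives $F(z_0)-F^*\le2\Delta$. Summing over $t$,

$$\frac1T\sum_{t<T}a_t\le\frac34\varepsilon+\frac{2\Delta+\sum_{t<T}Y_t}{\eta\varepsilon T}.$$

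The bound in expectation follows from $\mathbb EY_t\le0$. If $\sigma=0$, then $Y_t\le0$ surely. Otherwise, Hoeffding's lemma shows that $\exp(Y_t/(2\eta\sigma^2))$ has conditional mean at most $1$. So $\sum_tY_t\le2\eta\sigma^2k$ with probability at least $1-\delta$, which proves the theorem. ∎

### B.2 Proof of Theorem 3.2

Define

$$v_t=[\nabla F(x_t)]_\tau,\qquad\omega_t=\max\{1,a_t/\tau\},\qquad E_t=\omega_t\|g_t-v_t\|,$$

so that $\nabla F(x_t)=\omega_tv_t$.

**Lemma B.1.** If $a_t\le M$ and $\mu=\mu(M)$, then, conditionally on the past,

$$\log\mathbb E\,e^{\mu E_t}\le\mu(a_t+\varepsilon)/30.$$

*Proof.* Drop the index $t$. Let $Y_1,\dots,Y_b$ be the clipped samples, and let $\zeta_i$ be the norm of the noise in the $i$-th sample before clipping.

Suppose first that $a\le\tau/2$. Then $\omega=1$, $v=\nabla F(x)$ and $\|Y_i-v\|\le\min\{\zeta_i,2\tau\}$. Since $\sigma^p\tau^{1-p}=10^{-4}\varepsilon$,

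$$\|\mathbb EY_i-v\|\le\mathbb E[\zeta_i\mathbf 1_{\zeta_i>\tau/2}]\le2\cdot10^{-4}\varepsilon,\qquad\mathbb E\|Y_i-v\|^2\le(2\tau)^{2-p}\sigma^p\le2\cdot10^{-4}b\varepsilon^2.$$

It follows that $\mathbb EE\le0.015\varepsilon$.

The variable $E$ is $(1/b)$-Lipschitz in each $Y_i$. So the increments of its Doob martingale are bounded by $2\tau/b\le2\varepsilon$, and have conditional variance at most $\mathbb E\|Y_i-v\|^2/b^2$. Using $2\mu\varepsilon\le1$ and $e^s\le1+s+s^2$ for $|s|\le1$, we get

$$\log\mathbb Ee^{\mu E}\le0.015\mu\varepsilon+2\cdot10^{-4}\mu^2\varepsilon^2\le\mu\varepsilon/30.$$

Now suppose that $a>\tau/2\ge5000\sigma$. By Lemma A.2, $X_i=\omega\|Y_i-v\|$ is at most $\min\{2\zeta_i,4a\}$. Since $E\le\frac1b\sum_iX_i$ and $e^s\le1+se^s$,

$$\log\mathbb Ee^{\mu E}\le2\sigma\mu\,e^{4\mu a/b}.$$

The function $\log(e+a/\sigma)/a$ is decreasing, so $4\mu a/b\le\frac14\log(e+a/\sigma)\le\frac12\log(a/\sigma)$. The right side above is therefore at most $2\mu\sqrt{\sigma a}\le\mu a/30$. ∎

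**Lemma B.2.** On every run and for every $n$,

$$F(x_n)-F^*\le2\Delta+\gamma\sum_{t<n}(-0.9a_t+0.3\varepsilon+3E_t).$$

*Proof.* For any vector $m$, the vector $u=[m]_\varepsilon/\varepsilon$ satisfies $\|u\|\le1$ and $\langle m,u\rangle\ge\|m\|-\varepsilon/4$. Hence

$$\langle\nabla F(x_t),u\rangle=\omega_t\langle v_t,u\rangle\ge a_t-\omega_t\varepsilon/4-2\omega_t\|m-v_t\|.$$

Apply this to $m_{t+1}$ and to $g_t$. With $\omega_t\varepsilon\le\varepsilon+10^{-4}a_t$ and Lemma A.1(b), we obtain

$$F(x_{t+1})-F(x_t)\le\gamma\big(-0.99a_t+0.26\varepsilon+2\nu\omega_t\|m_{t+1}-v_t\|+2(1-\nu)E_t\big).\tag{6}$$

Lemmas A.1(a) and A.2 give

$$\omega_t\le1.01e^{j\gamma/r}\omega_{t-j},\qquad\omega_t\|v_{t-j}-v_t\|\le2(e^{j\gamma/r}-1)(a_t+\varepsilon).$$

Since $m_0=0$, it follows that

$$\omega_t\|m_{t+1}-v_t\|\le\beta^{t+1}a_t+\sum_{j=0}^t(1-\beta)\beta^j\Big(1.01e^{j\gamma/r}E_{t-j}+2(e^{j\gamma/r}-1)(a_t+\varepsilon)\Big).$$

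Sum this over $t<n$, using (3) and $a_t\le e^{t\gamma/r}(a_0+\varepsilon)$. The total is at most

$$\tfrac{200}{199}H(a_0+\varepsilon)+1.02\sum_{t<n}E_t+\tfrac2{199}\sum_{t<n}(a_t+\varepsilon).$$

By Lemma A.1(c), the first term times $2\gamma$ is at most $\Delta$. Summing (6) now proves the lemma. ∎

We can now prove the theorem. Let $S$ be the first $t$ with $a_t>56G$, capped at $T$, and let $\mu=\mu(56G)$. By Lemma B.1 and Ville's inequality, with probability at least $1-\delta$,

$$\sum_{t<n}E_t\le\frac1{30}\sum_{t<n}(a_t+\varepsilon)+\frac k\mu\qquad\text{for all }n\le S.$$

On this event, Lemma B.2 and $3\gamma k/\mu\le\Delta$ give

$$0\le F(x_S)-F^*\le3\Delta+\gamma\sum_{t<S}(0.4\varepsilon-0.8a_t).\tag{7}$$

Since $\gamma\varepsilon T\le9\Delta$, the right side is at most $7\Delta$. Lemma A.1(d) then gives $a_S\le56G$, so $S=T$. Now (7) yields

$$\frac1T\sum_{t<T}a_t\le\frac\varepsilon2+\frac{3\Delta}{0.8\gamma T}\le\varepsilon.$$

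Finally, $bT\le9b\max\{200HK,\,3k/(\mu\varepsilon)\}$ and $b/(\mu\varepsilon)\le\max\{2b,\,896G/(\varepsilon\Lambda)\}$. ∎

### B.3 Proof of Theorem 3.3

If $J$ is below a sufficiently large absolute constant, use Theorem 3.2 with $\beta=\nu=0$. Otherwise $L_1>0$, and we put $\bar\sigma=\sigma+L_0/L_1$ and $\Gamma=\sqrt{G\bar\sigma}$. Then $G/\Gamma=\Gamma/\bar\sigma=\sqrt{e^J-e}$ and $\Gamma/\sigma\ge\sqrt{e^\Lambda-e}$. Since $J$ is large,

$$\Gamma\ge J\bar\sigma,\qquad4\Gamma e^{J/4}\le G/J,\qquad48\sigma/\Gamma\le e^{-\Lambda/4}.\tag{8}$$

**The algorithm.** A *regular step* is a step of Algorithm 1 with $\beta=\nu=0$, $\rho=\varepsilon$, the estimate (1), and

$$\gamma=\min\Big\{\frac r{200},\frac{\Delta\,\mu(G/J)}{3\log(2/\delta)}\Big\}.$$

Take $T=\lceil8\Delta/(\gamma\varepsilon)\rceil$ regular steps, in blocks of $\ell=\lceil J/(8L_1\gamma)\rceil$, and return the points at which they start. Put

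$$Q=\lceil T/\ell\rceil+\lceil384G/\Gamma\rceil+1,\qquad n=\lceil8\log(2Q/\delta)/\Lambda\rceil.$$

Before each block, repeat the following *check* until it passes.

1. Draw $n$ stochastic gradients at the current point. Let $\hat g$ be one that lies within $\Gamma/6$ of more than half of them, or $0$ if there is none. This is the majority estimator of [15].
2. If $\|\hat g\|\le2\Gamma$, the check passes. Otherwise take the *long step* $x\leftarrow x-\hat g/(16L_1\|\hat g\|)$.

If $Q$ checks have been completed, abort and return $x_0$.

**Correctness.** If more than half of the samples lie within $\Gamma/12$ of $\nabla F(x)$, then $\|\hat g-\nabla F(x)\|\le\Gamma/4$. By Markov's inequality and (8), this fails with probability at most $2^n(12\sigma/\Gamma)^{n/2}\le e^{-n\Lambda/8}$. So all checks are accurate with probability at least $1-\delta/2$. Suppose that they are.

We apply Lemma A.1 with $\Gamma$ in place of $\varepsilon$. The corresponding radius is at least $1/(2L_1)$. Before a long step, $a=\|\nabla F(x)\|\ge\Gamma$ and $\langle\nabla F(x),\hat g/\|\hat g\|\rangle\ge a-\Gamma/2\ge a/2$. By part (b), the step lowers $F$ by at least $\Gamma/(64L_1)$.

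When a check passes, $a\le3\Gamma$. Every regular step in the next block starts within distance $J/(8L_1)$ of that point. By part (a) and (8), its gradient norm is at most $4\Gamma e^{J/4}\le G/J$.

Apply Lemma B.1 and Ville's inequality, at level $\delta/2$, to the regular steps with $a_t\le G/J$. Combining this with (6), with probability at least $1-\delta$ we have at all times

$$0\le2\Delta+\gamma\sum_{\text{regular steps so far}}(0.4\varepsilon-0.8a_t)-\frac\Gamma{64L_1}\,\#\{\text{long steps so far}\}.$$

Hence there are at most $384L_1\Delta/\Gamma\le384G/\Gamma$ long steps, and the algorithm does not abort. At the end, the same inequality gives $\frac1T\sum_ta_t\le\varepsilon$.

**Cost.** We have $\log(e+G/(J\sigma))\ge\Lambda-\log J\ge\Lambda/2$. As in B.2, the regular steps therefore use $\mathcal O(NK+Nk+Gk/(\varepsilon\Lambda J))$ queries.

Next, $T/\ell\le72G/(\varepsilon J)$ and $G\ge\Gamma\ge J\varepsilon$, so $Q=\mathcal O(G/(\varepsilon J))$. In particular $\log(2Q)=\mathcal O(\Lambda+\log(\sigma/\varepsilon))$. The checks thus use at most

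$$Qn=\mathcal O\Big(\frac G\varepsilon\Big(1+\log\frac\sigma\varepsilon\Big)+\frac{Gk}{\varepsilon\Lambda J}\Big)$$

queries. The first term is $\mathcal O(NK)$. ∎

## Appendix C. Returning a Single Point

The following is a variant of median elimination [16].

**Proposition C.1.** Let Assumption 2.4 hold with $\sigma\ge\varepsilon$. From an $\varepsilon$-stationary list one can select, with probability at least $1-\delta$, a point with $\|\nabla F\|\le5\varepsilon$. This takes $\mathcal O\big(Nk\log^{\frac{2p-1}{p-1}}(e+k)\big)$ queries.

*Proof.* Let $n=4^R$ be the least power of $4$ with $n\ge16k$. Draw $n$ candidates independently and uniformly from the list. By the Markov and Hoeffding inequalities, at least half have gradient norm at most $4\varepsilon$, except with probability $e^{-n/8}$.

In round $j=0,\dots,R-1$ there are $n_j=n/4^j$ candidates. Estimate each gradient norm to accuracy $\varepsilon/(2R)$, with failure probability $e^{-16\cdot4^j}$, and keep the quarter with the smallest estimates. By symmetrization, a mean of $m$ samples has expected error at most $2\sigma m^{-(p-1)/p}$. So a median of norms of batch means needs $\mathcal O(4^jNR^{p/(p-1)})$ queries per candidate. Summing over the rounds gives the stated cost.

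The probability that at least $n_j/8$ estimates fail in round $j$ is at most $2^{n_j}e^{-2n}\le e^{-n}$. Suppose that fewer fail, and that at least half of the candidates have norm at most $\theta$. Then every survivor has estimate at most $\theta+\varepsilon/(2R)$, so more than half of the survivors have norm at most $\theta+\varepsilon/R$. By induction the last survivor has norm at most $5\varepsilon$. The total failure probability is at most $e^{-n/8}+Re^{-n}\le\delta$. ∎

## Appendix D. Details of the Lower Bounds

The upper bounds in Theorem 3.4 follow from Theorems 3.1 and 3.3. We prove the lower bound one term at a time, for an algorithm that makes $T$ queries and has $x_0=0$.

Write $L_\varepsilon=L_0+L_1\varepsilon$, so that $\varepsilon/r=L_\varepsilon$ and $\varepsilon^2/\Delta=L_\varepsilon/K$. Let $\lambda=C_1r$. We first choose the constant $C_1$ large, and then $C_0$ large.

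### D.1 Building blocks

The first lemma lets us work with functions that are unbounded below. A hyperbolic tail serves a similar purpose, coordinate by coordinate, in [3].

**Lemma D.1 (completion).** Suppose $h\in C^2$ satisfies, everywhere,

$$\|\nabla^2h\|+\tfrac4\Delta\|\nabla h\|^2\le L_0+L_1\|\nabla h\|.\tag{9}$$

Then there is an $F$ satisfying Assumptions 2.1 and 2.2 such that $\|\nabla F\|\le\|\nabla h\|$ everywhere, and $\nabla F=\nabla h$ wherever $h\ge h(0)-\Delta/2$.

*Proof.* Let $s_0=h(0)-\Delta/2$. Define $\phi\in C^2$ by $\phi(s)=s$ for $s\ge s_0$, and $\phi'(s)=\operatorname{sech}(4(s_0-s)/\Delta)$ for $s<s_0$. Then $0<\phi'\le1$, $|\phi''|\le4\phi'/\Delta$ and $\inf\phi=s_0-\pi\Delta/8$. So $F=\phi\circ h$ has gap at most $\Delta$, and

$$\|\nabla^2F\|\le\phi'(h)\,(L_0+L_1\|\nabla h\|)\le L_0+L_1\|\nabla F\|.\qquad∎$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Since $\Psi\ge0$, Taylor's formula gives $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. For $v\in\mathbb R^D$ and a unit vector $u$, let

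$$q(v)=\sqrt{1+\|v\|^2},\quad\bar v=\frac v{q(v)},\quad y_u(v)=\langle u,\bar v\rangle,\quad X_u(v)=\int_0^{\langle u,v\rangle-q(v)/4}2\Psi(s+\tfrac14)\,ds.$$

The gradients and Hessians of $q$, $y_u$ and $X_u$ are bounded independently of $D$. Both $X_u$ and $\nabla X_u$ vanish where $y_u\le\frac14$.

**Lemma D.2.** For $A\ge2$, the vector $V=\nabla q-A\nabla y_u-\nabla X_u$ has norm at least $\frac14$. Where $y_u\le\frac12$, this remains true with $\nabla X_u$ omitted.

*Proof.* Put $y=y_u(v)$ and $\alpha=A/q$. Then $V=\bar v-\alpha(u-y\bar v)-\kappa(u-\bar v/4)$ with $\kappa\in[0,2]$. Here $\kappa=0$ if $y\le\frac14$ or the term is omitted. If the term is present and $y\ge\frac12$, then $\kappa=2$. We have

$$\langle V,u\rangle=y-\alpha(1-y^2)-\kappa(1-y/4),\qquad\langle V,\bar v\rangle\ge\|\bar v\|^2-\alpha y/q^2-\kappa y.$$

- If $y<-\frac12$, then $\langle V,\bar v\rangle\ge y^2\ge\frac14$.
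- If $|y|\le\frac12$ and $\alpha+\kappa\ge1$, then $\langle V,u\rangle\le\frac12-\frac34$.
- If $|y|\le\frac12$ and $\alpha+\kappa<1$, then $q>2$, so $\langle V,\bar v\rangle\ge\frac34-\frac12$.
- If $y>\frac12$, then $\langle V,u\rangle\le1-\frac32$. ∎

Hidden directions $u$ will be uniform on $\{\pm D^{-1/2}\}^D$. For $v$ independent of $u$, Chebyshev's inequality gives

$$\mathbb P\big(y_u(v)>\tfrac14\big)\le16/D.\tag{10}$$

By Markov's inequality, in a list independent of $u$ at least half of the entries have $y_u\le\frac14$, except with probability $32/D$.

We use two unbiased estimates $Z$ of $u$, with a parameter $s\ge32$.

- A *sign sample* has independent coordinates in $\{\pm sD^{-1/2}\}$ and mean $u$. It satisfies $\|Z-u\|\le2s$.
- An *erased sample* is $Z=sBu$, with $B\sim\mathrm{Bernoulli}(1/s)$. It satisfies $\mathbb E\|Z-u\|^p\le2s^{p-1}$.

Gradient noise of norm at most $C\varepsilon\|Z-u\|$ thus satisfies Assumption 2.3 for sign samples with $s^2=cN$, and Assumption 2.4 for erased samples with $s=cN$. We use these values in D.2 and D.3.

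### D.2 The term $NK$

**The function.** Let $n=\lfloor cK\rfloor\ge2$, and draw $u_1,\dots,u_n$ independently. For $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$, put $y_i=y_{u_i}(x_i)$, $\Psi_i=\Psi(y_i)$ and $\Psi_0=1$. Define

$$h_0(x)=\sum_{i=1}^n\big(q(x_i)-2\Psi_{i-1}(1+y_i)\big)-X_{u_n}(x_n).$$

Only neighboring blocks interact, so $\|\nabla^2h_0\|\le C$ and $\|\nabla h_0\|^2\le Cn$. Take the first $i$ with $y_i\le\frac12$, or $i=n$ if there is none. The $i$-th block of $\nabla h_0$ has the form in Lemma D.2, with $A\ge2\Psi_{i-1}=2$. Hence $\|\nabla h_0\|\ge\frac14$ everywhere. Also $h_0\ge h_0(0)-4n$ wherever $y_n\le\frac14$.

Let $h(x)=16\varepsilon\lambda h_0(x/\lambda)$. Then

$$\|\nabla h\|\ge4\varepsilon,\qquad\|\nabla^2h\|\le CL_\varepsilon/C_1,\qquad\tfrac4\Delta\|\nabla h\|^2\le CL_\varepsilon n/K.$$

For large $C_1$ and small $c$, condition (9) holds and $64\varepsilon\lambda n\le\Delta/2$. Let $F$ be the completion of $h$. For queries and outputs, we evaluate the $y_i$ at $x/\lambda$. Then $\nabla F=\nabla h$, and so $\|\nabla F\|\ge4\varepsilon$, wherever $y_n\le\frac14$.

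**The oracle.** Let $Z_1,\dots,Z_n$ be independent sign samples of $u_1,\dots,u_n$, or erased samples with a common $B$. Put $\Pi_j=\prod_{l>j}(1-\Psi_l)$ and $\pi_i=\Psi_{i-1}\Pi_{i-1}$. Define

$$U(x)=\sum_{i=1}^n\pi_i\langle Z_i-u_i,\bar x_i\rangle,\qquad f(x,Z)=F(x)-32\varepsilon\lambda U(x/\lambda).$$

This oracle is unbiased. Telescoping gives $\sum_{j=0}^n\Psi_j\Pi_j=1$ and $\sum_i|\partial\pi_i/\partial\Psi_j|\le2\Pi_j$. With $\zeta=\max_i\|Z_i-u_i\|$, the $j$-th block of $\nabla U$ therefore has norm at most $\zeta(\pi_j+2\Psi'(y_j)\Pi_j)$. Since $(\Psi')^2\le C\Psi$, we get $\|\nabla U\|\le C\zeta$. So the noise assumption holds.

Suppose that $y_j\le\frac14$ for all $j\ge i$. Then $\nabla f(x,Z)$ is unchanged if we replace $F$ by $h$, delete $X_{u_n}$, and set $\Psi_j\equiv0$ for $j\ge i$. After these changes, the two terms containing $u_i$ add up to $-2\Psi_{i-1}(1+\langle Z_i,\bar x_i\rangle)$ before scaling. Call the resulting gradient $g^{(i)}(x,Z)$. It is defined for all $x$, and depends only on $x$, $u_1,\dots,u_{i-1}$ and $Z_1,\dots,Z_i$.

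**A simulated run.** Divide the queries into phases $1,\dots,n-1$, and answer with $g^{(i)}$ in phase $i$. We claim that for $j\ge i$, a query in phase $i$ has $y_j>\frac14$ with probability $\mathcal O(1/D)$.

For sign samples, each phase has $m=\lfloor s^2/1024\rfloor$ queries, and we assume $T\le(n-1)m$. For $j>i$ the claim is (10). For $j=i$, condition on the algorithm's randomness, on all directions and samples of index less than $i$, and on the $m$ draws of $Z_i$ in phase $i$. This determines the query.

The coordinates of $u_i$ remain independent, with means $D^{-1/2}\tanh(\vartheta S_l)$. Here $\vartheta=\operatorname{artanh}(1/s)\le2/s$, and $S_l$ is the sum of the $m$ observed signs in coordinate $l$. The $S_l$ are i.i.d., and

$$\mathbb E\tanh^2(\vartheta S_l)\le4s^{-2}(m+m^2/s^2)\le1/128.$$

So the conditional mean of $u_i$ has norm at most $\frac18$, except with probability $\mathcal O(1/D)$. The conditional variance of $y_i$ is at most $1/D$. Chebyshev's inequality now gives the claim.

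For erased samples, a phase ends with its first query having $B=1$, and we assume $T\le(n-1)s/10$. By Markov's inequality, the phases run out with probability at most $1/10$. If they do, keep answering with $g^{(n-1)}$. Given all values of $B$, the queries in phases up to $j$ are independent of $u_j$. So (10) gives the claim.

In both cases, the real and simulated runs agree with probability at least $0.9-\mathcal O(nT/D)$. The simulated output is independent of $u_n$, so its average gradient norm is at least $2\varepsilon$, except with probability $32/D$. For large $D$ the algorithm therefore fails with probability greater than $\delta$, and the same holds for some fixed choice of the $u_i$. Hence the complexity is $\Omega(NK)$. ∎

### D.3 The term $Nk$

This is a standard two-point argument. On $\mathbb R$, let $F_\pm$ be the completions of $h=\mp4\varepsilon x$. Condition (9) holds since $K\ge64$. Everywhere, $|F_\pm'|\le4\varepsilon$ and $|F_+'|+|F_-'|\ge4\varepsilon$. So no list is $\varepsilon$-stationary for both functions.

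Let $Z$ be a sign or erased sample of $u=\pm1$, with $D=1$, and put

$$f(x,Z)=\tfrac12(F_++F_-)(x)+\tfrac Z2(F_+-F_-)(x).$$

Its mean is $F_\pm$, and its gradient noise is at most $4\varepsilon|Z-u|$. A successful algorithm thus identifies $u$ from $T$ copies of $Z$, with error at most $\delta$ under each hypothesis.

Let $P_\pm$ be the two laws of these copies. By the Cauchy–Schwarz inequality,

$$2\delta\ge\sum\min\{P_+,P_-\}\ge\tfrac12\Big(\sum\sqrt{P_+P_-}\Big)^2.$$

The square equals $(1-s^{-2})^T$ for sign samples and $(1-1/s)^{2T}$ for erased samples. In both cases $T=\Omega(N\log\frac1{4\delta})=\Omega(Nk)$. ∎

### D.4 The term $Gk/(\varepsilon\Lambda J)$

If $G<\sigma$, then $G/\varepsilon\le N$ and D.3 applies. So assume $G\ge\sigma$. We build an oracle with variance at most $\sigma^2$, which satisfies Assumption 2.4 for every $p$.

**The ramp.** Let $\ell(z)=L_\varepsilon+L_1z$ and $M=G/320$. The definition of $G$ and the bound $G\ge\varepsilon$ give

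$$G^2/2\le\Delta(L_0+L_1G)\le\Delta\ell(G)\le3G^2.\tag{11}$$

Since $z/\ell(z)$ is increasing, $z^2/\ell(z)\le\Delta/160$ for $z\le M$.

Let $R_0$ be the even function with $R_0(0)=M$ that solves $R_0'=-\ell(R_0)/20$ for $t>0$ until it reaches zero, and vanishes afterwards. For continuous $\psi$,

$$\int_{R_0>0}\psi(R_0(t))\,dt=40\int_0^M\frac{\psi(z)}{\ell(z)}\,dz.\tag{12}$$

By (11), this gives $c\Delta\le\int R_0\le\Delta/4$. Taking $\psi=1$ and splitting the integral at $z=\sqrt K\varepsilon$ shows that the support has length $w\le41\sqrt K\,r$.

To round the corners, compose $R_0$ with a $C^1$ function that is close to the identity on $[0,M]$, fixes $0$, has slope in $[0,1]$, and has zero slope at both ends. We obtain $R\in C^1$ with

$$\max\{0,R_0-\varepsilon\}\le R\le R_0,\qquad|R'|\le\ell(R_0)/20,\qquad\textstyle\int R\ge\frac12\int R_0.$$

Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on the support of $R_0$. We can require $|\chi'|\le1/(16\lambda)$, $|\chi''|\le\lambda^{-2}$, and a support of length at most $w+C\lambda$.

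Put $P=\int R/(8\varepsilon)=\Theta(\Delta/\varepsilon)=\Theta(Kr)$. For large $K$ this exceeds $w+C\lambda$. Extend $R_0$, $R$ and $\chi$ with period $P$, and translate all three by a common shift that is uniform on $[0,P]$. Then $S(t)=\int_0^t(R-8\varepsilon)$ is periodic and has oscillation at most $\Delta/4$.

**The function.** Draw $u$ independently of the shift. For $(t,v)\in\mathbb R\times\mathbb R^D$, let

$$h(t,v)=S(t)+16\varepsilon\lambda\big(q-2\chi(t)(1+y_u)-X_u\big),$$

where $q$, $y_u$ and $X_u$ are evaluated at $v/\lambda$.

Where $\chi=1$, Lemma D.2 gives $\|\nabla_vh\|\ge4\varepsilon$. Elsewhere $R=0$, and $|\partial_th|\ge8\varepsilon-4\varepsilon$. Also $\partial_th\ge R-12\varepsilon$ everywhere. Therefore

$$\|\nabla h\|\ge\max\{4\varepsilon,R_0-13\varepsilon\}\ge(R_0+\varepsilon)/5,$$

so the right side of (9) is at least $\ell(R_0)/5$. Since $\|\nabla h\|\le R_0+C\varepsilon$, the left side is at most

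$$\frac{\ell(R_0)}{20}+\frac{CL_\varepsilon}{C_1}+\frac{8R_0^2}\Delta+\frac{CL_\varepsilon}K.$$

Each of these four terms is at most $\ell(R_0)/20$, so (9) holds. Let $F$ be the completion of $h$. Wherever $y_u\le\frac14$, we have $h\ge h(0)-\Delta/4-64\varepsilon\lambda\ge h(0)-\Delta/2$. At such points $\nabla F=\nabla h$ and $\|\nabla F\|\ge4\varepsilon$.

**The oracle.** Let $\xi\ge0$ satisfy $\mathbb P(\xi>z)=(1+z)^{-3}$, so that its variance is $3/4$. Independently, let $B\sim\mathrm{Bernoulli}(1/s)$ with $s=c\sigma^2/\varepsilon^2\ge2$. Define the continuous function $m(t)\ge0$ by $\sigma\,\mathbb E(m(t)-\xi)_+=R(t)$, and set

$$f=F+\int_0^t\big(\sigma(m(t')-\xi)_+-R(t')\big)\,dt'-32\varepsilon\lambda(sB-1)\chi(t)(1+y_u).$$

The two noise terms are independent and centered. The gradient of the first is $\sigma$-Lipschitz in $\xi$, so its variance is at most $3\sigma^2/4$. The gradient of the second has variance at most $C\varepsilon^2s\le\sigma^2/4$.

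Consider a query with $y_u\le\frac14$. Suppose that $\xi\ge m(t)$, and that $B=0$ or $t\notin\operatorname{supp}\chi$. Then the answer is

$$\big(-8\varepsilon,\ 16\varepsilon(\nabla q)(v/\lambda)\big).$$

We call this the *blank* answer. It depends on neither $u$ nor the shift. It occurs with probability at least $e^{-\kappa(t)}$, where

$$\kappa(t)=3\log(1+m(t))+\tfrac2s\mathbf 1_{t\in\operatorname{supp}\chi}.$$

**Lemma D.3.** The average $\bar\kappa=\frac1P\int_0^P\kappa$ is $\mathcal O(\varepsilon\Lambda J/G)$.

*Proof.* We have

$$\frac R\sigma=\int_0^m\big(1-(1+z)^{-3}\big)\,dz\ge\frac{m^2}{2(1+m)},$$

so $1+m\le(1+2\sqrt{R/\sigma})^2$. By (12),

$$\int_0^P\kappa\le240\int_0^G\frac{\log(1+2\sqrt{z/\sigma})}{\ell(z)}\,dz+\frac2s(w+C\lambda).$$

Put $L_\sigma=L_0+L_1\sigma$ and $I=\int_0^Gdz/(L_\sigma+L_1z)$. Since $G\ge\sigma\ge\varepsilon$, we have $I\ge\sigma/(2L_\sigma)\ge r/2$.

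For $z\le\sigma$ we have $\ell(z)\ge L_\sigma z/\sigma$, so this part of the integral is at most $4\sigma/L_\sigma\le8I$. For $z\ge\sigma$ we have $\ell(z)\ge(L_\sigma+L_1z)/2$, so this part is $\mathcal O(\Lambda I)$. Similarly $w\le40\sigma/L_\varepsilon+80I$, so the last term is $\mathcal O(r+I)=\mathcal O(I)$.

Finally, let $z_0=L_1G/L_\sigma$. By (11),

$$I=\frac G{L_\sigma+L_1G}\cdot\frac{(1+z_0)\log(1+z_0)}{z_0}\le\frac{2\Delta}G\big(1+\log(1+z_0)\big)\le\frac{4\Delta J}G,$$

where the second fraction is read as $1$ if $z_0=0$. Dividing by $P=\Theta(\Delta/\varepsilon)$ proves the lemma. ∎

**End of the proof.** Run the algorithm with blank answers only. Its queries $(t_j,v_j)$ and its output then depend only on its internal randomness.

Because the shift is uniform, $\sum_{j\le T}\kappa(t_j)\le2T\bar\kappa$ with probability at least $1/2$. By (10), for large $D$, all queries and at least half of the output points have $y_u\le\frac14$ with probability at least $3/4$. Both events hold together with probability at least $1/4$.

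Fix the internal randomness, the shift and $u$ so that both events hold. The true oracle then gives $T$ blank answers with probability at least $e^{-2T\bar\kappa}$. When it does, the output has average gradient norm at least $2\varepsilon$, and the algorithm fails.

An algorithm that fails with probability at most $\delta$ on every instance must therefore satisfy $\delta\ge\frac14e^{-2T\bar\kappa}$. By Lemma D.3,

$$T\ge\frac1{2\bar\kappa}\log\frac1{4\delta}=\Omega\Big(\frac{Gk}{\varepsilon\Lambda J}\Big).$$

Together with D.2 and D.3, this proves Theorem 3.4. ∎
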